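# Optimal Iteration Complexity of Gradient-Span Methods for Vector-Valued ReLU Networks with Large Unbalanced Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks with $n$ outputs and a shared first layer were recently analyzed at width $m=\widetilde\Omega(Nn/\lambda)$, with a rate of $O(\sqrt{n\kappa}\log\frac1\epsilon)$ for Nesterov's method. Here $N$ is the sample size, and $\lambda,\kappa$ are the smallest eigenvalue and condition number of the limiting neural tangent kernel. We determine how far this rate can be improved by methods that move in the span of past gradients. We assume bounded coefficients, a sufficiently large unbalanced Gaussian initialization, accuracy $\epsilon\ge1/m$, and $N\gtrsim\log^3m$. Up to a factor $O(\log m)$, the worst-case number of iterations is
$$\min\Big\{Nn,\ (Nn/\lambda)^{1/3}\log^{2/3}\tfrac1\epsilon,\ (N/\lambda)^{1/2}\log\tfrac1\epsilon\Big\}.$$
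In terms of $\kappa$ it is $\Theta(\min\{Nn,\sqrt\kappa\log\frac1\epsilon\})$. The lower bounds use responses that vanish in every output but one. They yield an exponential separation: a task with $O(\log^3\kappa)$ samples takes $O(\log^3\kappa)$ steps with one output, and $\Omega(\sqrt\kappa)$ steps once $\sqrt\kappa$ outputs with zero targets are attached. The cause is a finite-width effect. We prove that every isolated eigenvalue of the limiting kernel splits into $n$ eigenvalues with inverse-polynomial gaps.

## 1 Introduction

Convergence proofs for wide networks usually compare training with a linear system governed by the neural tangent kernel (NTK). The paper *Convergence of Near-Linear Width ReLU Networks with Unbalanced Initialization*, cited below as [UI], does this for vector outputs. It states rates of $O(n\kappa\log\frac1\epsilon)$ for gradient descent (GD) and $O(\sqrt{n\kappa}\log\frac1\epsilon)$ for Nesterov's accelerated gradient (NAG). It also suggests that a dependence on $n$ is necessary, because it enters the condition number of the empirical kernel.

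We ask what the best possible rate is, and whether outputs really cost iterations. There are two reasons to expect that they do not. Matrix concentration shows that the empirical kernel has condition number $O(\kappa)$. Moreover, its limit $\overline K\otimes I_n$ has at most $N$ distinct eigenvalues, so at infinite width conjugate gradients (CG) finishes in $N$ steps for every $n$.

At polynomial width this expectation fails. Each eigenvalue of $\overline K$ becomes a narrow band of $n$ distinct eigenvalues. Suppressing one band amplifies the residual on the bands above it, and suitable data make this cost compound across scales.

Under the assumptions listed in the abstract, our contributions are as follows.

- **The optimal dependence on the output dimension.** The complexity grows like $n$, then like $n^{1/3}$, and saturates at $n\approx\sqrt{N/\lambda}$ (Theorems 3.1 and 3.2). In the first two regimes our bounds match up to constants.
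- **An exponential cost of unused outputs.** The rate $\sqrt\kappa\log\frac1\epsilon$ is optimal already for polylogarithmically many samples (Theorem 3.3). The same task is exponentially faster with a scalar output (Corollary 3.4).
- **Eigenvalue splitting.** For every data set, each well-isolated simple eigenvalue of the limiting kernel splits with inverse-polynomial gaps (Lemma 3.8).
- **Sketching.** For responses of rank $r$ with unit nonzero singular values, the sketched initialization of [UI] replaces $n$ by $r$. This is optimal when $r\le N/2$ and $\epsilon\le r^{-2}$ (Theorem 4.1).

Table 1: Iteration counts at width $\widetilde\Omega(Nn/\lambda)$, with $\ell=\log\frac1\epsilon$. The last three rows need the scale condition (S) below. Always $\kappa\le N/(2\lambda)$.

| Method | Bound | Iterations |
|---|---|---|
| GD [UI] | upper | $n\kappa\,\ell$ |
| NAG [UI] | upper | $\sqrt{n\kappa}\,\ell$ |
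| GD with a schedule (Theorem 3.1) | upper | $\min\{Nn,(Nn/\lambda)^{1/3}\ell^{2/3},\sqrt\kappa\,\ell\}$ |
| Span methods (Theorem 3.2) | lower | $\min\{Nn,(Nn/\lambda)^{1/3}\ell^{2/3},\sqrt{N/\lambda}\,\ell/\log m\}$ |
| Span methods (Theorem 3.3) | lower | $\min\{Nn,\sqrt\kappa\,\ell\}$ |

### 1.1 Additional related works

**Acceleration in the NTK regime.** Wang et al. (2021) and Liu et al. (2022) prove accelerated upper bounds for scalar outputs. Our comparison with linear dynamics is a lazy-training argument (Chizat et al., 2019). Matrix concentration for the NTK is standard; see Karhadkar et al. (2024).

**Krylov methods.** The classical lower bounds (Nemirovsky, 1992) use at least as many distinct eigenvalues as iterations. Applied to $\overline K\otimes I_n$, they cannot exceed $N$. Velikanov and Yarotsky (2022) give tight rates for power-law spectra, including limiting NTKs. Our upper bound applies the deflation argument of Axelsson and Lindskog (1986), whose cube-root form appears in Spielman and Woo (2009). The lower bounds are the main new content.

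**Thickened spectra.** Greenbaum (1989) models rounding errors in CG by widening eigenvalues into intervals. The closest earlier result is by Musco, Musco and Sidford (2018). They show that approximating $1/x$ on $O(\log\kappa\log\frac1\eta)$ intervals of width $\eta$ can require degree $\Omega(\kappa^{1/5})$, and they expect the exponent $1/2$. The idea that a few thickened eigenvalues can be hard is theirs. In our problem the arithmetic is exact, each interval contains only $n$ random points, and the intervals must come from a ReLU kernel on $N$ samples. The last two constraints produce the three regimes.

**Eigenvalue gaps.** Nguyen, Tao and Vu (2017) bound the gaps of Wigner matrices. Our Kronecker sums have strongly dependent entries. We instead average over a parameter, in the spirit of Wegner (1981), and split eigenvalues by an adapted perturbation, as do Dietlein and Elgart (2021) for Schrödinger operators.

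## 2 Preliminaries

We write $C,c$ for large and small positive absolute constants. Norms are Euclidean or spectral unless marked. The inputs $X\in\mathbb R^{d\times N}$ have unit columns $x_j$, and the responses $Y\in\mathbb R^{n\times N}$ have columns of norm at most one. With $\sigma$ the ReLU and $\theta=(V,W)$, the loss is
$$\mathcal L(\theta)=\tfrac12\|V\sigma(W^\top X)-Y\|_F^2 .$$
We use the initialization of [UI],
$$V_0=c_1(\Phi,-\Phi),\qquad W_0=c_2(\Psi,\Psi),\tag{1}$$
where $\Phi\in\mathbb R^{n\times m}$ and $\Psi\in\mathbb R^{d\times m}$ are independent standard Gaussian matrices with columns $\phi_i,\psi_i$. The initial output is zero. Put $y=\operatorname{vec}Y$, and let $r_t$ be the vectorized residual, so that $r_0=-y$.

### 2.1 Span methods

A *span method with coefficient bound* $\Gamma\ge1$ trains both layers by
$$\theta_{t+1}=\theta_0-\frac1{2mc_1^2}\sum_{s\le t}a_{t,s}\nabla\mathcal L(\theta_s),\qquad \sum_s|a_{t,s}|\le\Gamma .\tag{2}$$
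The coefficients may depend on the data, the initialization and the whole history. Subject to the bound, this covers arbitrary step schedules, heavy ball, NAG, CG and L-BFGS. It excludes coordinatewise, layerwise and matrix preconditioners. A method *reaches accuracy* $\epsilon$ at step $t$ if $\mathcal L(\theta_t)\le\epsilon\mathcal L(\theta_0)$.

### 2.2 Limiting and empirical kernels

Let $D_i=\operatorname{diag}(\mathbb 1[X^\top\psi_i\ge0])$ and $B_i=D_iX^\top XD_i$. The normalized empirical NTK is
$$K=\frac1m\sum_{i=1}^mB_i\otimes\phi_i\phi_i^\top .$$
Its mean is $\overline K\otimes I_n$, where
$$\overline K_{jj'}=k(x_j^\top x_{j'}),\qquad k(s)=\frac{s(\pi-\arccos s)}{2\pi}.$$
The function $k$ increases from $0$ to $\frac12$ on $[0,1]$. We write $\kappa$ for the condition number of $\overline K$, and $\lambda$ for a positive lower bound on its spectrum. Throughout, $\ell=\log\frac1\epsilon$ and
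$$m\ge CNn\lambda^{-1}\log^8m,\qquad 1/m\le\epsilon\le e^{-30}.\tag{W}$$
For a run of $T$ steps, the scale condition is
$$\min\{c_1/c_2,\ c_1c_2\}\ge(m\Gamma)^{CT}.\tag{S}$$

## 3 Results for general vector responses

**Theorem 3.1** (Upper bound). *Assume (W). For all $X,Y$ with $\lambda_{\min}(\overline K)\ge\lambda$, with probability at least $1-1/m$ there is a schedule of*
$$T\le C\min\{Nn,\ (Nn/\lambda)^{1/3}\ell^{2/3},\ \sqrt\kappa\,\ell\}$$
*step sizes, determined by $K$, with which GD reaches accuracy $\epsilon$ whenever (S) holds with $\Gamma=m$.*

**Theorem 3.2** (Lower bound in terms of $\lambda$). *Assume (W), $\lambda\le\frac14$ and $N\ge C\log^3m$. There are $X\in\mathbb R^{N\times N}$ with $\lambda_{\min}(\overline K)=\lambda$, a unit vector $z\in\mathbb R^N$, and an integer*
$$T\ge c\min\{Nn,\ (Nn/\lambda)^{1/3}\ell^{2/3},\ \sqrt{N/\lambda}\;\ell/\log m\}$$
*with the following property for $Y=e_1z^\top$. With probability at least $1-1/m$, for all $\Gamma,c_1,c_2$ satisfying (S), no span method with coefficient bound $\Gamma$ reaches accuracy $\epsilon$ within $T$ steps.*

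**Theorem 3.3** (Lower bound in terms of $\kappa$). *Let $\kappa\ge100$ and $\lambda=1/(\kappa+1)$, and assume (W) and $N\ge C\log^3m$. The conclusion of Theorem 3.2 holds for a data set with condition number $\kappa$ and*
$$T\ge c\min\{Nn,\ \sqrt\kappa\,\ell\}.$$

The hard data are fixed before the initialization is drawn and do not depend on the method.

**Corollary 3.4** (Exponential separation). *Let $\kappa$ be large, $m=\lceil\kappa^2\rceil$ and $\epsilon=e^{-30}$. There is a scalar regression task with $N=O(\log^3\kappa)$ samples and condition number $\kappa$ for which, with probability $1-O(1/m)$ and under (S):*

1. *a network with one output reaches accuracy $\epsilon$ in $O(N)$ steps;*
2. *a network with $\lceil\sqrt\kappa\rceil$ outputs, the extra ones having target zero, needs $\Omega(\sqrt\kappa)$ steps under every span method.*

This follows by applying Theorem 3.3, and then Theorem 3.1 with $n=1$.

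**Remark 3.5** (The scale). The threshold (S) is exponential in $T$. For fixed $c_2$, however, the scaling conditions in [UI] bound $c_1$ only from below. Any rate proved under conditions of that form, for a span method whose $\Gamma$ does not grow with $c_1$, must therefore respect our lower bounds. We make no claim about training both layers at moderate scale.

**Remark 3.6** (Frozen output layer). Suppose only $W$ is trained. Then the lower bounds hold at every scale and without any coefficient bound, for all span methods whose iterates keep the initial activation pattern. CG keeps that pattern and attains the bound of Theorem 3.1 as soon as $c_1c_2\ge m^5$. Both facts are proved in Appendix B.

### 3.1 Proof overview for general responses

We first locate and separate the eigenvalues of $K$. We then reduce training to a polynomial in $K$. Finally, we construct data on which no polynomial of low degree is small.

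#### 3.1.1 Initial spectrum

Set $w=1/(144\log^3m)$. The next two lemmas are proved in Appendix A.

**Lemma 3.7** (Concentration). *Assume (W). Let $X$ have at most $N$ columns and $\lambda_{\min}(\overline K)\ge\lambda$. Fix $\mu\in[\lambda,N]$, and put $\delta=w\sqrt{\lambda/\mu}$ and $S=(\overline K+\mu I)\otimes I_n$. With probability at least $1-m^{-5}$,*
$$\|\Phi\|_F\le m,\qquad -\delta S\preceq K-\overline K\otimes I_n\preceq\delta S .$$

Taking $\mu=\lambda$ gives $\frac12\overline K\otimes I_n\preceq K\preceq\frac32\overline K\otimes I_n$. Since $\operatorname{tr}\overline K=N/2$, it follows that
$$\lambda_{\min}(K)\ge\lambda/2,\qquad\kappa(K)\le3\kappa,\qquad\|K\|\le N,\qquad\operatorname{tr}K\le Nn.\tag{3}$$

**Lemma 3.8** (Splitting). *In Lemma 3.7, suppose that $\mu$ is a simple eigenvalue of $\overline K$ with unit eigenvector $z$, and that no other eigenvalue lies in $(\mu/2,2\mu)$. With probability at least $1-m^{-4}$:*

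1. *Exactly $n$ eigenvalues of $K$ lie in the band $[(1-2\delta)\mu,(1+2\delta)\mu]$. The projection of $z\otimes e_1$ onto the span of their eigenvectors has norm at least $0.9$.*
2. *These eigenvalues differ pairwise by at least $m^{-12}$.*
3. *Each of their unit eigenvectors $\chi$ satisfies $|\chi^\top(z\otimes e_1)|\ge m^{-12}$.*

The proof uses the Kronecker structure. Stretching the output layer in one direction moves one eigenvalue of the band and barely moves the others.

#### 3.1.2 Tracking the residual dynamics

For the coefficients of a run of (2), define
$$p_0=1,\qquad p_{t+1}(\zeta)=1-\zeta\sum_{s\le t}a_{t,s}p_s(\zeta).$$
Then $\deg p_t\le t$ and $p_t(0)=1$.

**Proposition 3.9** (Dynamics). *Assume (W) and $\lambda_{\min}(\overline K)\ge\lambda$. With probability at least $1-3m^{-2}$, (3) holds and every run of (2) satisfying (S) obeys*
$$\|r_t-p_t(K)r_0\|\le\|r_0\|/m\qquad(t\le T).$$

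The proof is in Appendix B.

#### 3.1.3 Constructing the hard data

**Proposition 3.10** (Hard data). *Assume (W) and $\lambda\le\frac14$. Let $1\le q\le\log m$ and $2\le\tau\le m$ be integers, put $T=q\tau$, and suppose*
$$N\ge C\big[\log^3m+T/n+\lambda\tau^2(\log^2m+T/n)\big].\tag{4}$$
*There are $X\in\mathbb R^{N\times N}$ with $\lambda_{\min}(\overline K)=\lambda$ and a unit vector $z$ such that, with probability at least $1-m^{-3}$,*
$$\|p(K)(z\otimes e_1)\|\ge e^{-5q}\quad\text{for all real }p\text{ with }\deg p\le T,\ p(0)=1.$$
*At least $N/2$ inputs are orthogonal to all other inputs and lie outside the support of $z$. If $\lambda\tau^2\le\frac1{25}$, then $\lambda_{\max}(\overline K)=1-\lambda$.*

The construction, in Appendix C, starts from $T+1$ nodes that are good for extrapolation to zero and merges them into bands of at most $n$ nodes. A band at height $\mu$ costs $O(1+\mu)$ samples, which explains (4). Appendix D deduces the theorems.

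## 4 Results for low-rank responses

The sketched initialization of [UI] replaces $V_0$ by $c_1(Y\Phi,-Y\Phi)$, with $\Phi\in\mathbb R^{N\times m}$ standard Gaussian.

**Theorem 4.1** (Sketching). *Use the sketched initialization, and replace $n$ by $r\le n$ in (W).*

1. *If $YY^\top$ is an orthogonal projector of rank $r$, then Theorem 3.1 holds with $r$ in place of $n$.*
2. *If $r\le N/2$ and $\epsilon\le r^{-2}$, then Theorems 3.2 and 3.3 hold with $r$ in place of $n$, for some responses of this kind.*

In particular, sketching solves the vector-valued task of Corollary 3.4 in $O(N)$ steps. It can therefore save an exponential factor in time, in addition to the saving in width.

### 4.1 Proof overview for low-rank responses

As observed in [UI], the dynamics stay in the column space of $Y$. Within that space the sketch is an isotropic initialization with $r$ outputs. For the lower bound we give the spare inputs of Proposition 3.10 responses that raise the rank to $r$. The details are in Appendix D.

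## 5 Conclusion and future directions

At large unbalanced initialization, the output dimension does slow down span methods. It acts through the number of distinct eigenvalues of the empirical kernel, while the condition number stays $O(\kappa)$. The effect disappears in the infinite-width limit and can be exponential at polynomial width.

Three questions remain. One is the factor $\log m$ in the saturated regime. Another is whether (S) can be made polynomial when both layers are trained. The third is the optimal dependence on the condition number of $Y$ under sketching.

## A Proof for initialization

We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $D\times D$ matrices with $\|Z_i\|\le L$ and $\|\sum\mathbb EZ_i^2\|\le v$,
$$\mathbb P\big(\|\textstyle\sum Z_i\|\ge t\big)\le2D\exp\big(-t^2/(2v+2Lt/3)\big).$$
Note that (W) implies $Nn/\lambda\le m$.

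### A.1 Proof of Lemma 3.7

Choose $R=C'n\log m$ so that
$$\mathbb P(\|\phi_i\|^2>R)\le m^{-7},\qquad \mathbb E\big[\|\phi_i\|^2\,\mathbb 1[\|\phi_i\|^2>R]\big]\le1/m .$$
By (W), $R\le m$. Put
$$Z_i=S^{-1/2}(B_i\otimes\phi_i\phi_i^\top)S^{-1/2}\,\mathbb 1[\|\phi_i\|^2\le R].$$
Since $\|B_i\|\le N$, we have $0\preceq Z_i\preceq LI$ with $L=NR/\mu$. Also $\mathbb EZ_i\preceq I$, so $\mathbb EZ_i^2\preceq LI$. Truncation changes the mean by at most $1/m\le\delta/2$ in norm.

By Bernstein's inequality, the average of the $Z_i$ deviates from its mean by more than $\delta/2$ with probability at most
$$2Nn\exp\Big(-\frac{m\delta^2}{12L}\Big)=2Nn\exp\Big(-\frac{m\lambda w^2}{12NR}\Big)\le m^{-6},$$
using (W). With probability at least $1-m^{-6}$ no term is truncated, and then $\|\Phi\|_F^2\le mR\le m^2$. ∎

### A.2 Proof of Lemma 3.8

Let $\mathcal G$ be the event of Lemma 3.7. Abbreviate $\overline K\otimes I_n$ to $\overline K$, and note that $\delta\le1/100$.

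**Part 1.** On $\mathcal G$, the ordered eigenvalue of $K$ corresponding to an eigenvalue $\nu$ of $\overline K$ is within $\delta(\nu+\mu)$ of $\nu$. Hence the band contains exactly $n$ eigenvalues, at fixed positions in the ordering.

Let $P$ be the projector onto $z\otimes\mathbb R^n$. Let $\chi$ be any unit vector in the span of the band eigenvectors. Then $\|(K-\mu)\chi\|\le2\delta\mu$. Also $\chi^\top S\chi\le3\mu$, because $(1-\delta)S\preceq K+\mu$. Therefore
$$\|S^{-1/2}(\overline K-\mu)\chi\|\le\|S^{-1/2}(K-\mu)\chi\|+\|S^{-1/2}(K-\overline K)\chi\|\le(2+\sqrt3)\delta\sqrt\mu .$$
Every other eigenvalue $\nu$ of $\overline K$ satisfies $|\nu-\mu|/\sqrt{\nu+\mu}\ge0.4\sqrt\mu$. Thus
$$\|\chi-P\chi\|\le10\delta\le0.1.\tag{5}$$
The two subspaces have equal dimension, so their projectors differ by at most $0.1$ in norm. Part 1 follows.

**Part 2.** Condition on $\Psi$. The ordered eigenvalues of $K$ are locally Lipschitz functions of $\Phi$, so they are differentiable almost everywhere. Fix a point of $\mathcal G$ at which all of them are differentiable.

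Take orthonormal band eigenvectors $\chi,\chi'$ with eigenvalues $\zeta\ge\zeta'$. Write $P\chi=\beta\,z\otimes u$ with $\|u\|=1$, so that $\beta^2\ge0.99$. Put $E=I\otimes uu^\top$. By (5) and Bessel's inequality,
$$\|E\chi\|^2\ge0.99,\qquad\|E\chi'\|^2\le\big(\chi'^\top(z\otimes u)\big)^2+\|\chi'-P\chi'\|^2\le0.02 .$$
Along the path $\Phi_t=(I+tuu^\top)\Phi$ the kernel is $(I+tE)K(I+tE)$, with derivative $\dot K=EK+KE$ at $t=0$. Consequently
$$\chi^\top\dot K\chi-\chi'^\top\dot K\chi'=2\zeta\|E\chi\|^2-2\zeta'\|E\chi'\|^2\ge\zeta\ge1/m .\tag{6}$$

Suppose $\zeta=\zeta'$. Consider the largest ordered eigenvalue in that multiple group. Its right and left derivatives along the path are the largest and smallest eigenvalues of $\dot K$ compressed to the eigenspace. They differ by (6), which contradicts differentiability. So the band eigenvalues are almost surely simple on $\mathcal G$.

Let $\Delta(\Phi)$ be the gap between two consecutive band positions. The path has speed at most $\|\Phi\|_F\le m$. Hence (6) gives $\sum_{a,i}|\partial\Delta/\partial\Phi_{ai}|\ge m^{-2}$ almost everywhere on $\mathcal G$, and so
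$$\mathbb P(\mathcal G,\ \Delta\le\eta)\le m^2\sum_{a,i}\mathbb E\big[|\partial\Delta/\partial\Phi_{ai}|\,\mathbb 1[\Delta\le\eta]\big].\tag{7}$$
Fix all entries except $t=\Phi_{ai}$. The Gaussian density is at most one. By the one-dimensional area formula, the corresponding conditional expectation is at most
$$\int_0^\eta\#\{t:\Delta(t)=s\}\,ds .$$
Every solution of $\Delta(t)=s$ is a root of
$$\det\big(K(t)\otimes I-I\otimes K(t)-sI\big).$$
This polynomial has degree at most $2(Nn)^2\le2m^2$ in $t$. It is nonzero at $t=0$ for all but finitely many $s$. The integral is therefore at most $2m^2\eta$.

There are at most $m^2$ entries, so (7) is at most $2m^6\eta$. Taking $\eta=m^{-12}$ and summing over the gaps gives failure probability at most $2m^{-5}$.

**Part 3.** Replace $\Phi$ by $O\Phi$ with $O$ an independent Haar orthogonal matrix. This preserves the law of $\Phi$, the event $\mathcal G$ and the eigenvalues. It sends $\chi$ to $(I\otimes O)\chi$.

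The overlap with $z\otimes e_1$ is then distributed as $\beta\vartheta_1$, where $\vartheta$ is uniform on the unit sphere of $\mathbb R^n$. Since $\mathbb P(|\vartheta_1|\le s)\le s\sqrt n$, a union bound over the $n$ eigenvectors costs at most $m^{-5}$. The total failure probability is at most $4m^{-5}\le m^{-4}$. ∎

## B Proof for dynamics

### B.1 Proof of Proposition 3.9

With probability at least $1-3m^{-2}$, (3) holds and $m^{-4}\le|\psi_i^\top x_j|\le m$ for all $i,j$. We work on this event.

Put $\alpha=c_1\sqrt{2m}$ and $h=\alpha(\theta-\theta_0)$. Let $F(h)$ be the vectorized network output, so that $F(0)=0$. Then (2) becomes
$$h_{t+1}=-\sum_{s\le t}a_{t,s}DF(h_s)^\top(F(h_s)-y).$$
Let $J$ be $DF(0)$ with its output-layer columns set to zero. Then $JJ^\top=K$ and $\|J\|\le\sqrt m$.

Set $A=3m\Gamma$ and $R=2A^T\|y\|$. By (S), $R/\alpha<c_2m^{-4}$, so no activation changes on the ball $\|h\|\le R$. On this ball $F$ is the sum of three terms:

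- the term $Jh$;
- a term linear in $V-V_0$, of operator norm at most $\|\sigma(W_0^\top X)\|_F/\alpha\le m^{3/2}c_2/c_1$;
- a term bilinear in $V-V_0$ and $W-W_0$, whose derivative has norm at most $2\sqrt N R/\alpha^2\le R/c_1^2$.

Hence $\|DF(h)-J\|\le\nu:=m^{3/2}c_2/c_1+R/c_1^2$. Since $c_1^2=(c_1/c_2)(c_1c_2)$ and $\|y\|\le\sqrt m$, condition (S) gives
$$10\sqrt m\,\nu A^{2T}\le1/m .$$
On the ball we have $\|F(h)-Jh\|\le\nu R$, and the gradient differs from $J^\top(Jh-y)$ by at most $4\sqrt m\,\nu R$.

Define the linear run with the same realized coefficients:
$$\hat h_0=0,\qquad \hat h_{t+1}=-\sum_{s\le t}a_{t,s}J^\top(J\hat h_s-y).$$
It satisfies $J\hat h_t-y=p_t(K)r_0$. Induction on $t\le T$ gives
$$\|\hat h_t\|\le A^t\|y\|,\qquad\|h_t-\hat h_t\|\le4\nu RA^t .$$
Indeed, each step multiplies these bounds by at most $2m\Gamma\le A$. Each bound is at most $R/2$, so $h_t$ stays in the ball. Finally,
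$$\|F(h_t)-J\hat h_t\|\le\nu R+4\sqrt m\,\nu RA^T\le10\sqrt m\,\nu A^{2T}\|y\|\le\|y\|/m .\qquad∎$$

### B.2 Proof of Remark 3.6

With $V$ frozen and the activation pattern unchanged, $F(h)=Jh$. Thus $r_t=p_t(K)r_0$ exactly, and the argument of Appendix D applies without (S).

The CG iterate for $\min_h\|Jh-y\|$ minimizes $\|p(K)y\|$ over polynomials of degree at most $t$ with $p(0)=1$. It lies in the range of $J^\top$ and satisfies $\|Jh_t\|\le\|y\|$. By (3), $\|h_t\|\le\sqrt{2N/\lambda}\le\sqrt m$. This is less than $\alpha c_2m^{-4}$ when $c_1c_2\ge m^5$, so the pattern is preserved. ∎

## C Proof for the hard data

This appendix proves Proposition 3.10.

### C.1 Construction

Set
$$\xi_i=1+i^2/q^2\quad(0\le i\le T),\qquad b=\frac1{\log(2\tau^2)},\qquad\gamma=\frac1{750\log^2m}.$$
Then $\xi_i^b\le e$ and $b\ge1/(3\log m)$.

Partition $\{0,\dots,T\}$ into consecutive intervals $I_0,I_1,\dots$. An interval starting at $i$ has length $\max\{1,\min\{\lfloor\gamma i\rfloor,n\}\}$, and the last one is truncated if necessary. Let $i_k$ and $n_k$ be the start and length of $I_k$. Let $g_k$ be the geometric mean of $(\xi_i)_{i\in I_k}$.

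Within one interval the $\xi_i$ differ by a factor of at most $(1+\gamma)^2\le2$. If $n_k\ge2$, then $i_k\ge n_k/\gamma\ge q$. Define
$$\mu_k=\begin{cases}\lambda g_k^{1+b}&\text{if }\lambda g_k^{1+b}\le\frac14,\\ 4\lambda g_k^{1+b}&\text{otherwise.}\end{cases}$$
Thus $\mu_0=\lambda$, $\lambda g_k\le\mu_k\le4e\lambda g_k$, and no $\mu_k$ lies in $(\frac14,1]$.

For each $k$ we create a block of inputs with equal pairwise inner products.

- If $\mu_k\le\frac14$, take two inputs with off-diagonal kernel value $\frac12-\mu_k$. The block of $\overline K$ has eigenvalues $\mu_k$ and $1-\mu_k$.
- If $\mu_k>1$, take $M=\lceil4\mu_k\rceil\le5\mu_k$ inputs with off-diagonal kernel value $(\mu_k-\frac12)/(M-1)\le\frac14$. The block has the simple eigenvalue $\mu_k$, and its other eigenvalues lie in $[\frac14,\frac12]$.

These inputs exist because every value in $[0,\frac12)$ is the kernel value of an inner product in $[0,1)$. Each block satisfies the hypotheses of Lemma 3.8 at $\mu_k$. Let $z_k$ be the corresponding unit eigenvector.

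Place the blocks in mutually orthogonal subspaces. Then both $\overline K$ and $K$ are block diagonal.

**Number of inputs.** For $s=1,2,4,\dots\le T$, at most $1+2/\gamma+2s/n$ intervals start in $[s,2s)$. Each has $g_k\le2+8s^2/q^2$. Summing over $s$, the number $G$ of intervals satisfies
$$G\le C(\log^3m+T/n),\qquad\sum_kg_k\le2G+C\tau^2(\log^2m+T/n).$$
By (4), the blocks use at most $\sum_k(2+5\mu_k)\le N/2$ inputs. Fill up to $N$ with inputs orthogonal to each other and to all blocks. Each of these contributes the eigenvalue $\frac12$.

We have $\lambda_{\min}(\overline K)=\lambda$. If $\lambda\tau^2\le\frac1{25}$, then $\lambda g_k^{1+b}\le2e\lambda\tau^2\le\frac14$ for all $k$. All blocks are then pairs, and $\lambda_{\max}(\overline K)=1-\lambda$.

Finally, put
$$Z=\sum_k\frac{n_k}{g_k},\qquad\omega_k^2=\frac{n_k}{g_kZ},\qquad z=\sum_k\omega_kz_k .$$
The vector $z$ has unit norm. By the arithmetic–geometric mean inequality, $Z\le\sum_i\xi_i^{-1}\le1+\pi q/2\le3q$.

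With probability at least $1-m^{-3}$, Lemma 3.8 holds for every block. We work on this event and call the band of block $k$ at $\mu_k$ *band $k$*.

### C.2 Extrapolation weights

For each $k$, choose any $n_k$ distinct eigenvalues $(\zeta_j)_{j\in I_k}$ of block $k$ in band $k$. Define
$$L_j=\prod_{i\ne j}(1-\zeta_j/\zeta_i)^{-1}.$$

**Lemma C.1.** *The $\zeta_j$ are distinct. For $j\in I_k$,*
$$|L_j|\le\frac{e^{\pi q}}{g_k}\quad\text{if }n_k=1,\qquad |L_j|\le\frac{e^{\pi q}}{g_k}\,m^{-12}\quad\text{if }n_k\ge2 .$$

*Proof.* Let $f(s)=\log|1-e^s|$, so that $-\log|L_j|=\sum_{i\ne j}f(\log(\zeta_j/\zeta_i))$. The function $f$ is concave on each open half-line and increases with $|s|$ on each. It satisfies $f'\ge1$ on $(0,\infty)$.

*Step 1: the ideal nodes.* For $j\ge1$,
$$\prod_{0\le i\le T,\ i\ne j}|i^2-j^2|=\tfrac12(T-j)!\,(T+j)!\ge\tfrac12T!^2 .$$
For $j=0$ the product is $T!^2$. Using $\prod_{i\ge1}(1+q^2/i^2)=\sinh(\pi q)/(\pi q)$, we get
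$$\prod_{i\ne j}|1-\xi_j/\xi_i|^{-1}=\prod_{i\ne j}\frac{q^2+i^2}{|i^2-j^2|}\le\frac{2\sinh(\pi q)}{\pi q\,\xi_j}\le\frac{e^{\pi q}}{\xi_j}.\tag{8}$$

*Step 2: merging nodes.* For $l\ne k$, the numbers $\log(\xi_j/\xi_i)$ with $j\in I_k$ and $i\in I_l$ have one sign. Their mean is $\log(g_k/g_l)$. Jensen's inequality gives
$$\sum_{l\ne k}n_lf\Big(\log\frac{g_k}{g_l}\Big)\ge\frac1{n_k}\sum_{j\in I_k}\sum_{i\notin I_k}f\Big(\log\frac{\xi_j}{\xi_i}\Big)\ge\log g_k-\pi q .\tag{9}$$
The last step uses (8). The omitted terms with $i\in I_k\setminus\{j\}$ are nonpositive, since $\xi_j/\xi_i\le2$.

*Step 3: band widths.* Let $i=\max I_l<T$. We have $\xi_{i+1}\le2(i+1)^2$ and $\xi_{i+1}\le3\xi_i\le6g_l$. Therefore
$$\log\frac{g_{l+1}}{g_l}\ge\frac{\xi_{i+1}-\xi_i}{\xi_{i+1}}=\frac{2i+1}{q^2\xi_{i+1}}\ge\frac1{4q^2\sqrt{g_l}} .$$
Every $\zeta$ in band $l$ satisfies $|\log(\zeta/\mu_l)|\le3w/\sqrt{g_l}$, and $w\le b/(48q^2)$. So for $k>l$, with $\zeta$ in band $k$ and $\zeta'$ in band $l$,
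$$\log\frac\zeta{\zeta'}\ge(1+b)\log\frac{g_k}{g_l}-\frac{6w}{\sqrt{g_l}}\ge\Big(1+\frac b2\Big)\log\frac{g_k}{g_l}.$$
In particular the bands are disjoint. By the monotonicity properties of $f$ and (9), for $j\in I_k$,
$$\sum_{i\notin I_k}f\Big(\log\frac{\zeta_j}{\zeta_i}\Big)\ge\log g_k-\pi q+\frac b2\sum_{l<k}n_l\log\frac{g_k}{g_l}.\tag{10}$$
The last sum is nonnegative, which settles the case $n_k=1$.

*Step 4: nodes in the same band.* Suppose $n_k\ge2$, so that $i_k\ge q$. Every $i\le i_k/2$ satisfies $\xi_{i_k}/\xi_i\ge1.6$. Hence
$$\sum_{l<k}n_l\log\frac{g_k}{g_l}\ge\sum_{i<i_k}\log\frac{\xi_{i_k}}{\xi_i}\ge\frac{i_k}5 .$$
The last term of (10) is therefore at least $bn_k/(10\gamma)\ge25n_k\log m$.

The eigenvalues in band $k$ are at most $m$. By Lemma 3.8(2), each of the $n_k-1$ other nodes in the band contributes at least $-13\log m$. The net gain is at least $12\log m$. ∎

### C.3 Completing the proof

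Fix $p$ with $\deg p\le T$ and $p(0)=1$. Put $\rho_k=\|p(K)(z_k\otimes e_1)\|$. We choose the nodes as follows.

- If $n_k=1$, take the band eigenvalue of block $k$ that minimizes $|p|$. Lemma 3.8(1) gives $|p(\zeta_j)|\le2\rho_k$.
- If $n_k\ge2$, take any $n_k\le n$ band eigenvalues of block $k$. Lemma 3.8(3) gives $|p(\zeta_j)|\le m^{12}\rho_k$.

Lagrange interpolation at these $T+1$ nodes, Lemma C.1 and the Cauchy–Schwarz inequality give
$$1=\sum_jL_jp(\zeta_j)\le2e^{\pi q}Z\sum_k\omega_k^2\rho_k\le6qe^{\pi q}\Big(\sum_k\omega_k^2\rho_k^2\Big)^{1/2}.$$
Since $K$ is block diagonal, the last factor equals $\|p(K)(z\otimes e_1)\|$. Finally, $6qe^{\pi q}\le e^{5q}$ for $q\ge1$. ∎

## D Proof for the iteration bounds

### D.1 Proof of Theorem 3.1

Work on the event of Proposition 3.9. It suffices to find a polynomial $p$ of the stated degree, at most $Nn$, with $p(0)=1$, real roots $\zeta_s\ge\lambda/2$, and $\|p(K)\|\le\sqrt\epsilon/2$. Indeed, GD with steps $1/(2mc_1^2\zeta_s)$ then has $p_T=p$ and coefficient bound $2Nn/\lambda\le m$. Proposition 3.9 gives $\|r_T\|\le\sqrt\epsilon\,\|r_0\|$.

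Placing a root at every eigenvalue of $K$ gives degree $Nn$.

Alternatively, fix $0\le j<Nn$ and place roots at the $j$ largest eigenvalues. Their product has modulus at most one on the remaining spectrum, which lies in some interval $[\lambda_{\min}(K),L]$. Multiply by the Chebyshev residual polynomial for that interval. The total degree needed is at most
$$j+C\ell\sqrt{L/\lambda_{\min}(K)}.$$
For $j=0$, (3) bounds this by $C\sqrt\kappa\,\ell$. For $j\ge1$, the trace bound in (3) gives $L\le Nn/j$. Choosing $j=\lceil(Nn\ell^2/\lambda)^{1/3}\rceil$ gives degree $O(j)$; if this $j$ is at least $Nn$, the first polynomial already suffices. Take the polynomial of smallest degree. ∎

### D.2 Proof of Theorems 3.2 and 3.3

Take $q=\lfloor\ell/30\rfloor$, so that $1\le q\le\log m$ and $q\ge\ell/60$. For Theorem 3.2 set
$$\tau=\Big\lfloor c\min\Big\{\frac{Nn}q,\ \Big(\frac{Nn}{\lambda q}\Big)^{1/3},\ \frac{\sqrt{N/\lambda}}{\log m}\Big\}\Big\rfloor .$$
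For Theorem 3.3 set
$$\tau=\big\lfloor\min\{cNn/q,\ \sqrt\kappa/5\}\big\rfloor .$$
Choose $c$ small, and then choose the constant in $N\ge C\log^3m$ large. In both cases $2\le\tau\le m$, condition (4) holds, and $T=q\tau$ has the stated size. In the second case $\lambda\tau^2\le\frac1{25}$, so the condition number is $(1-\lambda)/\lambda=\kappa$.

Take the data of Proposition 3.10 and $Y=e_1z^\top$, so that $\|r_0\|=1$. With probability at least $1-1/m$, Propositions 3.9 and 3.10 both apply. Every run then satisfies, for all $t\le T$,
$$\|r_t\|\ge e^{-5q}-1/m\ge\epsilon^{1/6}-\epsilon>\sqrt\epsilon .\qquad∎$$

### D.3 Proof of Theorem 4.1

If the columns of $V$ lie in $\operatorname{col}(Y)$, so do those of the residual and of $\nabla_V\mathcal L$. Every run of (2) therefore stays in this subspace. When $YY^\top$ is a projector, the columns of $Y\Phi$ are independent standard Gaussian vectors in $\operatorname{col}(Y)$. The run is exactly a run of a network with $r$ outputs and initialization (1). This proves part 1.

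For part 2, use the data of Appendix D.2 with $n=r$. Give $r-1$ of the spare orthogonal inputs the responses $e_2,\dots,e_r$. Then $YY^\top$ is the projector onto the first $r$ coordinates, and $\|r_0\|=\sqrt r$.

The kernel is block diagonal, so we still have $\|p_t(K)r_0\|\ge e^{-5q}\ge\epsilon^{1/6}$. Since $r\le\epsilon^{-1/2}$, Proposition 3.9 gives
$$\frac{\|r_t\|}{\|r_0\|}\ge\epsilon^{5/12}-\epsilon>\sqrt\epsilon\qquad(t\le T).\qquad∎$$
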